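# Differentially Private Federated Clustering without an Error Floor: Three Samples per Client Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated clustering trains one model for each group of similar clients. When local datasets are small, a fixed fraction of the clients is assigned to the wrong group. The convergence theorem for the private method RR-Cluster therefore has an error floor that persists however many clients take part. We remove this floor. Our method, SR-Cluster, also reroutes client updates at random, but gives them privately calibrated signs so that the contributions of foreign clients cancel. For smooth strongly convex losses and three samples per client, it converges linearly under client-level differential privacy, to an error that vanishes with the number of clients. The error bound has no factor of the number of clusters. With three samples per client and a bounded condition number, we prove that it is minimax optimal up to constants for clusters holding at least $\sqrt M$ of the $M$ clients. With two samples per client, no algorithm avoids a floor, even without privacy.

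## 1 Introduction

Federated clustering serves a heterogeneous population with $k$ models, each trained on the clients that appear to suit it best [2]. Client-level differential privacy (DP) makes this harder, because noise that hides one client can overwhelm a small cluster. Yang, Hu, Kim and Li [1] address this with RR-Cluster, which moves random updates from large groups to small ones until each group has at least $B$ updates. The price is bias from updates placed in the wrong group.

Their main theorem quantifies this price for $L$-smooth, strongly convex losses whose optima are $\Delta$-separated. Let $\gamma$ be the step size and $\tau_{\rm RR}$ their bound on the probability of misassigning an update. From a warm start, with probability $1-\delta_c$, one round contracts the distance to the optimum and adds an error that includes

$$
\frac{6\,\tau_{\rm RR}\,\gamma L\Delta M}{\delta_c B}\;\ge\;\frac{6k\,\tau_{\rm RR}\,\gamma L\Delta}{\delta_c}. \tag{1}
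$$

The inequality uses $B\le M/k$. Since $\tau_{\rm RR}$ does not tend to zero with $M$, more clients do not remove this term.

In this work, we show that the bias can be cancelled, even though individual clients are still misassigned. Suppose that each client has $n\ge3$ samples, that cluster $j$ has $M_j$ clients, and that a base rule such as the one in IFCA [2] errs with probability at most $\tau\le 1/(4k)$. The theorem of [1] already requires this much accuracy. Our method is $(\alpha,\alpha/2\sigma^2)$-Rényi DP for all $\alpha>1$. After $O(\kappa\log M)$ rounds, its root mean squared error for cluster $j$ is

$$
O\left(\frac1\lambda\left[\frac{v}{\sqrt{nM_j}}+\frac{\tau G\sqrt M}{M_j}+\frac{G\sqrt\kappa\,(1+\sigma\sqrt d)}{M_j}\right]\right). \tag{2}
$$

Here $\lambda$ is the strong convexity parameter, $\kappa=L/\lambda$, $d$ is the dimension, and $v^2$ and $G$ bound the variance and norm of a sample gradient. Our contributions are the following.

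- We introduce SR-Cluster (signed rebalancing), which can be added to any sufficiently accurate assignment rule. Each client participates at most once and uploads at most one model-sized vector (Section 3).
- We prove a one-round contraction that yields (2) (Theorems 4.7 and 4.8). Misassignment costs $\tau\sqrt M/M_j$, in place of the factor $\tau_{\rm RR}M/B$ in (1). No assumption on cluster sizes is needed.
- We prove matching lower bounds for $n=3$, and show that a floor of order $\tau G/\lambda$ is unavoidable for $n\le2$ (Theorem 4.10). For larger $n$, a variant is optimal up to logarithmic factors for sufficiently large clusters when $\kappa=O(1)$ (Corollary 4.9).

## 2 Related Works and Background

**Federated Clustering.** The guarantee for IFCA [2] contains a term that decays with the local sample size but not with the number of clients. Its analysis also uses fresh local data in every round. SR-FCA [3] dispenses with the warm start by clustering locally trained models, which needs enough local data for those models to be accurate. The clustering routine of Werner et al. [4] has a floor as well, and they prove that a floor is unavoidable with one observation per client.

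**Differentially Private Federated Clustering.** The closest work is [1], whose loss model and privacy notion we adopt. We know of no later improvement of its theorem. The methods in [5, 6] protect single records rather than whole clients. For a single population, Levy et al. [7] show that the cost of client-level privacy decreases as $1/\sqrt n$.

**Mixtures with Repeated Measurements.** It is classical that three conditionally independent measurements can identify a mixture where two cannot [8, 9, 10]. The idea of reweighting one measurement by a function of two others is due to Bonhomme, Jochmans and Robin [11], who give asymptotic theory. Steinhardt and Liang [12] use three views to estimate risks and gradients, with sample complexity polynomial in $k$ and in the inverse of the smallest mixture weight. Signed corrections for label noise appear in [13], and realizing them by random sampling resembles probabilistic error cancellation [14].

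Our additions are a private calibration whose error depends on neither $k$ nor the smallest cluster, the resulting convergence theorem, and the lower bounds that make it sharp.

As in [1], the server is trusted, and two datasets are adjacent if one is obtained from the other by adding a client.

**Definition 2.1 (Rényi DP [15]).** A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(\mathcal M(D)\,\|\,\mathcal M(D'))\le\varepsilon$ for all adjacent $D,D'$, where $D_\alpha$ is the Rényi divergence. We call $\mathcal M$ *$\sigma$-private* if it is $(\alpha,\alpha/2\sigma^2)$-RDP for every $\alpha>1$.

A $\sigma$-private mechanism is $\frac1{2\sigma^2}$-zero-concentrated DP. It is therefore $(\varepsilon,\delta)$-DP with $\varepsilon=\frac1{2\sigma^2}+\frac{\sqrt{2\ln(1/\delta)}}{\sigma}$ [16]. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3 Differentially Private Federated Clustering with Signed Rebalancing

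### 3.1 Problem Formulation

The $M$ clients are divided into unknown sets $S_1,\dots,S_k$, with $k\ge2$ and $M_j=|S_j|$. A client in $S_j$ holds $n$ samples from a distribution $\mathcal D_j$, and all samples are independent. We want to estimate

$$
\theta_j^*=\arg\min_\theta F^j(\theta),\qquad F^j(\theta)=\mathbb E_{z\sim\mathcal D_j}f(\theta;z).
$$

A *block* is a set of $n_0=\lfloor n/3\rfloor$ samples, and $F(\theta;D)$ is the average loss on a block $D$. Each client splits its data into blocks $D^1,D^2,D^3$.

A *base rule* $\varphi$, fixed independently of the data, maps a block to a label in $[k]$. We write $Y^a=\varphi(D^a)$. Let $Q_{la}$ be the probability that a block from $\mathcal D_l$ receives label $a$. The matrix $Q$ is unknown.

### 3.2 SR-Cluster Algorithm

Define

$$
\mathcal H_j=\{h\in\mathbb R^k:\ h_j=1,\ |h_a|\le2\tau\text{ for }a\ne j\},\qquad \mathrm{clip}_C(g)=\frac{g}{\max\{1,\|g\|/C\}}.
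$$

> **Algorithm 1: SR-Cluster**
>
> **Input:** rule $\varphi$; error bound $\tau\le1/(4k)$; models $\theta_j^0$ in a closed convex set $\Theta$; noise level $\sigma$; smoothness $L$; sampling rates $q_1,\dots,q_T$ with $\sum_tq_t\le1/4$; clipping levels $C_1,\dots,C_T$.
>
> **Round 0 (calibration).**
>
> 1. Sample each client independently with probability $1/4$. Sampled clients report $(Y^1,Y^2,Y^3)$.
> 2. Let $A_{abc}$ count the reports equal to $(a,b,c)$, and let $P_{ac}=\sum_bA_{abc}$. Add independent $\mathcal N(0,2\sigma^2)$ noise to every entry of both tables, obtaining $\tilde A$ and $\tilde P$.
> 3. For each $j$, define $\tilde\Psi_j(h,\mu)\in\mathbb R^k$ by $\tilde\Psi_j(h,\mu)_c=\sum_ah_a(\tilde A_{ajc}-\mu\tilde P_{ac})$. Choose $(h^j,\mu_j)\in\mathcal H_j\times[1-\tau,1]$ minimizing $\|\tilde\Psi_j\|_1$ up to an additive error of $1$. Set $\hat m_j=\max\{1,\,4\sum_{a,c}h^j_ah^j_c\tilde P_{ac}\}$.
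>
> **Rounds $t=1,\dots,T$.**
>
> 4. Sample each client that has not been sampled before, independently with probability $q_t$.
> 5. A sampled client computes $w_j=h^j_{Y^1}h^j_{Y^2}$ for all $j$. It picks destination $J=j$ with probability $|w_j|/2$, and otherwise abstains. If it picks $J$, it sends $J$ and $\mathrm{sign}(w_J)\,\mathrm{clip}_{C_t}(\nabla F(\theta^{t-1}_J;D^3))$.
> 6. Let $g_j$ be the sum of the vectors sent to $j$, plus $\mathcal N(0,C_t^2\sigma^2I_d)$. Set $\theta_j^t=\Pi_\Theta\big(\theta_j^{t-1}-g_j/(Lq_t\hat m_j)\big)$, where $\Pi_\Theta$ is the projection onto $\Theta$.
>
> **Return** $\theta_1^T,\dots,\theta_k^T$.

Line 5 is well defined because $\sum_j|w_j|\le\sum_j|h^j_{Y^1}|\le1+2\tau k\le2$.

Line 3 takes polynomial time. For fixed $\mu$ it is a linear program. The objective is $\big(\sum_{a,c}|\tilde P_{ac}|\big)$-Lipschitz in $\mu$, so a grid over $\mu$ suffices.

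### 3.3 SR-Cluster Plugged into IFCA

Given initial models, the IFCA rule is $\varphi(D)=\arg\min_jF(\theta_j^0;D)$. We keep this rule fixed during training, so the iterates need not stay near their optima.

For larger blocks there is also a *voting rule*. It cuts a block into equal groups and returns the index whose model has smaller loss than each other model on a strict majority of the groups. If there is no such index, it returns $1$.

### 3.4 Effects of the Signs

Fix $j$ and let $u_l=\sum_aQ_{la}h^j_a$. The three blocks are independent. So, ignoring clipping, a sampled client from $S_l$ contributes $\frac12u_l^2\nabla F^l(\theta_j)$ to $g_j$ in expectation. Calibration drives $u_l$ toward zero for every $l\neq j$. The remaining bias is governed by the *leakage*

$$
W_j=\sum_{l\ne j}M_lu_l^2 .
$$

We will show that $W_j$ has order at most $\tau\sqrt M+\sigma$. Because $W_j$ is quadratic in the $u_l$, it gains a factor $\tau$ that absorbs the cost of estimating $k$ weights.

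## 4 Theoretical Analysis

### 4.1 Privacy Analysis

**Theorem 4.1.** For every $T$ and arbitrary client data, the sequence of noisy tables, noisy sums and models in Algorithm 1 is $\sigma$-private.

The proof is in Appendix A. Individual labels are never perturbed, so privacy causes no additional misassignment.

### 4.2 Convergence of SR-Cluster

**Assumption 4.2.** Each $F^j$ is $\lambda$-strongly convex and $L$-smooth on $\mathbb R^d$, and $\theta_j^*\in\Theta$.

**Assumption 4.3.** For $\theta\in\Theta$ and $z\sim\mathcal D_j$, the gradient $\nabla f(\theta;z)$ has mean $\nabla F^j(\theta)$, variance at most $v^2$, and norm at most $G$.

**Assumption 4.4.** The base rule satisfies $Q_{jj}\ge1-\tau$ for every $j$, where $\tau\le1/(4k)$.

We may take $v\le G$. Let $V^2$ be the supremum of $\mathbb E\|\nabla F(\theta;D)\|^2$ over $\theta\in\Theta$ and over blocks from any cluster. Then $V\le G$.

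The first two assumptions are those of [1], with the gradient bound restricted to $\Theta$, since it cannot hold on all of $\mathbb R^d$ for a strongly convex loss. The third follows from the warm start used there.

**Lemma 4.5.** Let Assumption 4.2 hold, and let $\Delta=\min_{j\neq l}\|\theta_j^*-\theta_l^*\|>0$. Suppose that $\|\theta_j^0-\theta_j^*\|\le(\frac12-\beta)\sqrt{\lambda/L}\,\Delta$ for all $j$ and some $\beta\in(0,\frac12)$. Suppose also that each $f(\theta_l^0;z)$ has variance at most $\eta^2$ under each $\mathcal D_j$. Put $s=\eta^2/(\beta^2\lambda^2\Delta^4)$.

(a) The IFCA rule errs with probability at most $4ks/n_0$.

(b) The voting rule satisfies Assumption 4.4 for some block size $n_0=O((1+s)\log k)$.

In [1], $\tau_{\rm RR}\ge8ks$, and the error bound is finite only if $B\delta_c>4\tau_{\rm RR}M$. This forces $\tau_{\rm RR}<1/(4k)$. Hence Assumption 4.4 holds whenever that bound applies to the initial models.

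For the rest of this subsection, Assumptions 4.2–4.4 hold, $n\ge3$, and $j$ is any cluster with $M_j\ge1$. We set $K=1/(96\kappa)$.

**Lemma 4.6 (Calibration).** Let $\mathcal E_j$ be the event $M_j/2\le\hat m_j\le2M_j$. Then

$$
\mathbb EW_j^2\lesssim\tau^2M+\sigma^2,\qquad \Pr(\mathcal E_j^c)\lesssim\frac{1+\tau^2M+\sigma^2}{M_j^2}.
$$

The next result replaces the one-round theorem of [1].

**Theorem 4.7 (One round).** Condition on all rounds before $t$, and write $\theta=\theta_j^{t-1}$, $q=q_t$ and $C=C_t$. Suppose that $\mathcal E_j$ holds, that at least $M_j/4$ clients of $S_j$ are still unsampled, and that $\|\nabla F^j(\theta)\|\le C$. Let $V_C=\min\{V,C\}$. Let $\chi=\|\mathbb E\,\mathrm{clip}_C(\nabla F(\theta;D))-\nabla F^j(\theta)\|$ be the clipping bias for a block $D$ from $\mathcal D_j$. Then

$$
\mathbb E\|\theta_j^t-\theta_j^*\|^2\le(1-K)\|\theta-\theta_j^*\|^2+\epsilon_t,
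$$

where

$$
\epsilon_t=\frac1{L^2}\left[97\kappa\Big(\chi+\frac{V_CW_j}{M_j}\Big)^2+\frac{2v^2}{n_0qM_j}+\frac{18\tau^2V_C^2M}{qM_j^2}+\frac{C^2(48+4\sigma^2d)}{q^2M_j^2}\right].
$$

**Theorem 4.8 (Overall convergence).** Run Algorithm 1 with $C_t=G$ and $q_t=\frac K{16}(1-\frac K4)^{T-t}$. Then

$$
\mathbb E\|\theta_j^T-\theta_j^*\|^2\le(1-K)^T\|\theta_j^0-\theta_j^*\|^2+O\left(\frac1{\lambda^2}\left[\frac{v^2}{nM_j}+\frac{\tau^2V^2M}{M_j^2}+\frac{\kappa G^2(1+\sigma^2d)}{M_j^2}\right]\right),
$$

with an absolute constant in the $O(\cdot)$.

Every $\theta\in\Theta$ satisfies $\|\theta-\theta_j^*\|\le\|\nabla F^j(\theta)\|/\lambda\le V/\lambda$. Thus any $T\ge192\kappa\ln M$ gives (2). By Markov's inequality, (2) multiplied by $\delta_c^{-1/2}$ bounds the error with probability $1-\delta_c$.

When $n$ is large, lowering the clipping level over time improves the last two terms.

**Corollary 4.9 (Many samples per client).** Let $N\ge\max\{M,n,\kappa\}$ be public, and put

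$$
\Lambda=\ln N,\qquad \zeta^2=\frac1{M_j}+\frac{\tau^2M+\sigma^2d}{M_j^2}.
$$

There are an absolute constant $c_0>0$ and a $\sigma$-private variant of Algorithm 1 with $O(\kappa\Lambda)$ rounds such that, whenever $\kappa^4\Lambda^5\zeta^2\le c_0$,

$$
\mathbb E\|\hat\theta_j-\theta_j^*\|^2\lesssim\kappa\Lambda^5\,\frac{G^2\zeta^2}{\lambda^2n}.
$$

These results are proved in Appendix B.

**Discussions on the Bias/Variance Tradeoff.** The first term of (2) is the statistical error one would have with known clusters. For balanced clusters, the second is at most $G/(4\lambda\sqrt M)$, so the entire error vanishes as $M\to\infty$ with $n=3$ and $\tau$ fixed. More generally, cluster $j$ is learned consistently once $M_j\gg\tau\sqrt M$ and $M_j\to\infty$, with the other problem parameters fixed. This includes clusters far smaller than the $\tau M$ foreign clients that the base rule may send to them.

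### 4.3 Lower Bounds

Consider instances with $k=2$, $L=\lambda$, $M$ clients and $M_1\ge m$ that satisfy Assumptions 4.2–4.4 with $v=G$. For $n\le2$, a block means one sample. Let $\mathcal R_n$ be the smallest worst-case value of $\mathbb E\|\hat\theta_1-\theta_1^*\|^2$ over these instances that a $\sigma$-private algorithm can attain.

**Theorem 4.10.** Let $d\ge2$, $0<\tau\le1/8$, $\sigma\ge1$ and $8\le m\le M/4$.

(i) For every $n$, $\ \mathcal R_n\gtrsim\frac{G^2}{\lambda^2}\left(\frac1{nm}+\min\left\{1,\frac{\sigma^2d}{nm^2}\right\}\right)$.

(ii) $\mathcal R_3\gtrsim\frac{G^2}{\lambda^2}\,\tau^2\min\left\{1,\frac M{m^2}\right\}$.

(iii) For $n\le2$, $\ \mathcal R_n\gtrsim\frac{G^2}{\lambda^2}\,\tau^2$.

Parts (ii) and (iii) also hold for non-private algorithms. All hard instances use the IFCA rule and satisfy the warm start of Lemma 4.5 with $\beta=1/4$.

The proof is in Appendix C. If also $m\ge\sqrt M$, Theorems 4.8 and 4.10 determine the minimax risk up to absolute constants:

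$$
\mathcal R_3\asymp\frac{G^2}{\lambda^2}\min\left\{1,\ \frac1m+\frac{\tau^2M}{m^2}+\frac{\sigma^2d}{m^2}\right\}.
$$

For general $n$ and $\kappa=O(1)$, Corollary 4.9 matches part (i) up to logarithmic factors when $M_j\ge\tau^2M$. Part (iii) shows that the requirement $n\ge3$ cannot be dropped.

## 5 Conclusion

The error floor in private federated clustering can be removed exactly when clients have at least three samples, and signed rebalancing removes it at the optimal rate in the regime above. Three questions remain open: whether the factor $\sqrt\kappa$ in (2) is needed, what the exact rate is for clusters smaller than $\sqrt M$, and how best to obtain the base rule privately without a warm start. We have not optimized constants or evaluated the method empirically.

## A Privacy Analysis

*Proof of Theorem 4.1.* Take two adjacent datasets. For every client, including the extra one, fix the round in which it is sampled, if any, and a uniform random variable that drives its choice in Line 5. These coins are independent of the data.

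Given the earlier releases, each release is now a deterministic function of the data plus Gaussian noise. The two conditional laws agree in every round except the one in which the extra client is sampled.

- If that is round 0, their means differ by a vector of norm $\sqrt2$, and the noise variance is $2\sigma^2$.
- If it is round $t\ge1$, the means of $(g_1,\dots,g_k)$ differ by at most $C_t$, and the noise variance is $C_t^2\sigma^2$.

Gaussians with covariance $s^2I$ and means at distance $r$ have Rényi divergence $\alpha r^2/2s^2$, and these bounds add under adaptive composition [15]. So the transcripts have divergence at most $\alpha/2\sigma^2$, in both directions.

Since $\exp((\alpha-1)D_\alpha)$ is jointly convex, the bound survives averaging over the coins. The weights and models are functions of the transcript. ∎

## B Convergence Analysis

### B.1 Proof of Lemma 4.5

The gap computation follows [1, 2]. For $l\ne j$ we have $\|\theta_l^0-\theta_j^*\|\ge(\frac12+\beta)\Delta$. Strong convexity and smoothness then give

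$$
F^j(\theta_l^0)-F^j(\theta_j^0)\ge\tfrac\lambda2(\tfrac12+\beta)^2\Delta^2-\tfrac\lambda2(\tfrac12-\beta)^2\Delta^2=\beta\lambda\Delta^2 .
$$

On $p$ samples, the empirical difference has variance at most $4\eta^2/p$. By Chebyshev's inequality, it is nonpositive with probability at most $4s/p$. A union bound over $l$ proves (a).

For (b), take $r=\lceil4\log_2(2k)\rceil$ groups of size $p=\lceil32s\rceil+1$. Each comparison on each group fails with probability at most $1/8$. For a given $l$, at least half of the groups fail with probability at most $2^r8^{-r/2}=2^{-r/2}\le1/(4k^2)$. A union bound over $l$ completes the proof. ∎

### B.2 Proof of Lemma 4.6

Call $Z$ a *noisy count* if it is a sum of independent Bernoulli variables plus independent centered noise of variance at most $4\sigma^2$. Write $\bar Z=Z-\mathbb EZ$. Then $\mathbb E\bar Z^2\le\mathbb EZ+4\sigma^2$. If $r$ noisy counts have means summing to at most $s$, the Minkowski and Cauchy–Schwarz inequalities give

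$$
\Big\|\sum_{i=1}^r|\bar Z_i|\Big\|_{L^2}\le\sqrt{rs}+2r\sigma. \tag{3}
$$

This needs no independence between different counts.

**Step 1: the population equation has a solution.** Let $Q_l$ be the $l$-th row of $Q$. For fixed $(h,\mu)$, independence of the three labels gives

$$
\Psi(h,\mu):=\mathbb E\tilde\Psi_j(h,\mu)=\frac14\sum_lM_l\,(Qh)_l\,(Q_{lj}-\mu)\,Q_l. \tag{4}
$$

Consider the map that keeps $h_j=1$ and replaces $h_l$ by $-\sum_{a\ne l}Q_{la}h_a/Q_{ll}$ for each $l\ne j$. Since $\tau/(1-\tau)\le2\tau<1$, it sends $\mathcal H_j$ into itself and is a contraction in the maximum norm.

Its fixed point $h^*$ has $(Qh^*)_l=0$ for all $l\ne j$. With $\mu^*=Q_{jj}\in[1-\tau,1]$, every term of (4) vanishes. Thus $\Psi(h^*,\mu^*)=0$.

**Step 2: uniform deviation.** Let $\Xi$ be the supremum of $\|\tilde\Psi_j-\Psi\|_1$ over $\mathcal H_j\times[1-\tau,1]$. The variable $O_{ac}=\tilde P_{ac}-\tilde A_{ajc}$ is a noisy count of the reports $(a,b,c)$ with $b\ne j$, and

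$$
\tilde\Psi_j(h,\mu)_c=\sum_ah_a\big((1-\mu)\tilde P_{ac}-O_{ac}\big).
$$

Every coefficient other than that of $O_{jc}$ is at most $2\tau$ in absolute value. Hence

$$
\Xi\le\sum_c|\bar O_{jc}|+2\tau\sum_{a,c}\big(|\bar O_{ac}|+|\tilde P_{ac}-\mathbb E\tilde P_{ac}|\big).
$$

We have $\sum_c\mathbb EO_{jc}=\frac14\sum_lM_lQ_{lj}(1-Q_{lj})\le\tau M$. Each full table has total mean at most $M$. By (3) and $k\tau\le1/4$,

$$
\|\Xi\|_{L^2}\le\sqrt{k\tau M}+2k\sigma+4\tau\big(k\sqrt M+2k^2\sigma\big)\le2\sqrt M+4k\sigma .
$$

**Step 3: leakage.** Step 1 and the choice in Line 3 give $\|\tilde\Psi_j(h^j,\mu_j)\|_1\le\Xi+1$. Therefore $\|\Psi(h^j,\mu_j)\|_1\le2\Xi+1$.

For any $x\in\mathbb R^k$, diagonal dominance gives

$$
\Big\|\sum_lx_lQ_l\Big\|_1\ge\sum_l|x_l|\big(Q_{ll}-(1-Q_{ll})\big)\ge\tfrac34\|x\|_1 .
$$

Also, $\mu_j-Q_{lj}\ge1-2\tau\ge\frac34$ for $l\ne j$. Applying both facts to (4) yields

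$$
\sum_{l\ne j}M_l|u_l|\le\tfrac{64}9(2\Xi+1)\le8(2\Xi+1).
$$

Membership of $h^j$ in $\mathcal H_j$ and $\tau\le1/8$ imply

$$
|u_l|\le\sum_aQ_{la}|h^j_a|\le3\tau\quad(l\ne j),\qquad 0.7\le(1-\tau-2\tau^2)^2\le u_j^2\le1. \tag{5}
$$

So $W_j\le24\tau(2\Xi+1)$, and $\|W_j\|_{L^2}\le120\tau\sqrt M+48\sigma$. This proves the first claim.

**Step 4: the size estimate.** Write $\tilde P_{jj}=Z+Z'$, where $Z$ counts the reports from $S_j$ and $Z'$ is the remainder, including the noise. Then $\mathbb EZ'\le\tau^2M$. The entries of $\tilde P$ with exactly one index equal to $j$ have total mean at most $\tau M$.

Since $4\,\mathbb E\tilde P_{ac}=\sum_lM_lQ_{la}Q_{lc}$, we get

$$
\Big|4\sum_{a,c}h^j_ah^j_c\tilde P_{ac}-(M_ju_j^2+W_j)\Big|\le4|\bar Z|+4X,
$$

where

$$
X=|\bar Z'|+2\tau\sum_{\text{exactly one of }a,c\text{ is }j}|\tilde P_{ac}-\mathbb E\tilde P_{ac}|+4\tau^2\sum_{a,c\ne j}|\tilde P_{ac}-\mathbb E\tilde P_{ac}|.
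$$

By (3),

$$
\|X\|_{L^2}\le(\tau\sqrt M+2\sigma)+2\tau\big(\sqrt{2k\tau M}+4k\sigma\big)+4\tau^2\big(k\sqrt M+2k^2\sigma\big)\le4\tau\sqrt M+5\sigma .
$$

If $|\bar Z|\le M_j/40$, $X\le M_j/40$ and $W_j\le M_j/2$, then (5) implies $\mathcal E_j$. By Hoeffding's inequality, the first condition fails with probability at most $2e^{-M_j/800}\lesssim M_j^{-2}$. By Markov's inequality for the squares, the other two fail with probability $\lesssim(\tau^2M+\sigma^2)/M_j^2$. ∎

### B.3 Proof of Theorem 4.7

Sampling does not depend on the data. So, given the earlier rounds, the unsampled clients still hold independent data with their original laws. Let $U_l\le M_l$ be the number of unsampled clients in $S_l$. Put $e=\theta-\theta_j^*$ and $\nabla=\nabla F^j(\theta)$, and let $\Gamma_l$ be the clipped gradient at $\theta$ of a block from $\mathcal D_l$.

An unsampled client in $S_l$ contributes a vector to $g_j$ with mean $\frac q2u_l^2\,\mathbb E\Gamma_l$. The second moment of this vector is

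$$
\frac q2\Big(\sum_aQ_{la}|h^j_a|\Big)^2\,\mathbb E\|\Gamma_l\|^2 .
$$

We have $\mathbb E\|\Gamma_l\|^2\le V_C^2$ for all $l$, and $\mathbb E\|\Gamma_j\|^2\le\|\nabla\|^2+v^2/n_0$.

**Bound the mean.** Summing over clients gives

$$
\frac{\mathbb Eg_j}{Lq\hat m_j}=\gamma\nabla+b,\qquad \gamma=\frac{U_ju_j^2}{2L\hat m_j},\qquad \|b\|\le\frac1L\Big(\chi+\frac{V_CW_j}{M_j}\Big).
$$

Here we used $2\hat m_j\ge M_j$ and $\gamma\le1/L$. Indeed, the hypotheses and (5) give $\gamma\in[\frac1{24L},\frac1L]$.

Strong convexity and smoothness give $\langle e,\nabla\rangle\ge\max\{\lambda\|e\|^2,\|\nabla\|^2/L\}$. Hence

$$
\|e-\gamma\nabla\|^2\le\|e\|^2-\gamma\langle e,\nabla\rangle\le(1-2K)\|e\|^2-\frac{\|\nabla\|^2}{48L^2}.
$$

In particular, $\|e-\gamma\nabla\|\le\|e\|$. Using $2\|e\|\|b\|\le K\|e\|^2+\|b\|^2/K$, we obtain

$$
\|e-\gamma\nabla-b\|^2\le(1-K)\|e\|^2-\frac{\|\nabla\|^2}{48L^2}+97\kappa\|b\|^2. \tag{6}
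$$

**Bound the variance.** Independence across clients, (5) and $\hat m_j\ge M_j/2$ give

$$
\frac{\mathbb E\|g_j-\mathbb Eg_j\|^2}{(Lq\hat m_j)^2}\le\frac1{L^2}\left[\frac{2\|\nabla\|^2}{qM_j}+\frac{2v^2}{n_0qM_j}+\frac{18\tau^2V_C^2M}{qM_j^2}+\frac{4C^2\sigma^2d}{q^2M_j^2}\right]. \tag{7}
$$

Because $\|\nabla\|\le C$, the first term in the bracket is at most

$$
\frac{2C\|\nabla\|}{qM_j}\le\frac{\|\nabla\|^2}{48}+\frac{48C^2}{q^2M_j^2}.
$$

Projection onto $\Theta$ does not increase the distance to $\theta_j^*$. Adding (6) and (7) therefore proves the theorem. ∎

### B.4 Proof of Theorem 4.8

Growing batches within a single pass are a standard device in private optimization; see [17]. The chosen rates satisfy $\sum_tq_t\le1/4$. Including round 0, each client is therefore never sampled with probability at least $1/2$, independently of the other clients.

For $t\ge1$, let $\mathcal G_t$ be the event that $\mathcal E_j$ holds and at least $M_j/4$ clients of $S_j$ are unsampled at the start of round $t$. Let $\mathcal G_0$ be the sure event. These events decrease in $t$, and $\mathcal G_t$ is determined before round $t$. Lemma 4.6 and Hoeffding's inequality give

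$$
\Pr(\mathcal G_T^c)\le\Pr(\mathcal E_j^c)+e^{-M_j/8}\lesssim\frac{1+\tau^2M+\sigma^2}{M_j^2}. \tag{8}
$$

With $C_t=G$, we have $\chi=0$ and $\|\nabla F^j\|\le C_t$ on $\Theta$. Put $a_t=\mathbb E[\|\theta_j^t-\theta_j^*\|^2\mathbf 1_{\mathcal G_t}]$. Theorem 4.7 gives

$$
a_t\le(1-K)a_{t-1}+\mathbb E[\epsilon_t\mathbf 1_{\mathcal G_t}]. \tag{9}
$$

Since $1-K\le(1-K/4)^4$, summing geometric series gives

$$
\sum_t(1-K)^{T-t}\le\frac1K,\qquad\sum_t\frac{(1-K)^{T-t}}{q_t}\le\frac{64}{K^2},\qquad\sum_t\frac{(1-K)^{T-t}}{q_t^2}\le\frac{1024}{K^3}.
$$

Unroll (9), and use $1/(KL)=96/\lambda$ and $n_0\ge n/5$:

$$
a_T\le(1-K)^Ta_0+O\left(\frac1{\lambda^2}\left[\frac{V^2\,\mathbb EW_j^2}{M_j^2}+\frac{v^2}{nM_j}+\frac{\tau^2V^2M}{M_j^2}+\frac{\kappa G^2(1+\sigma^2d)}{M_j^2}\right]\right).
$$

By Lemma 4.6, the first term in the bracket is absorbed by the last two. Outside $\mathcal G_T$, the squared error is at most $V^2/\lambda^2$. By (8), that contribution is absorbed in the same way. ∎

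### B.5 Proof of Corollary 4.9

Assign each client independently and uniformly to one of $r=\lceil6\Lambda\rceil$ copies of Algorithm 1. Every copy uses

$$
T=\Big\lceil\frac{10\Lambda}K\Big\rceil,\qquad q_t=\frac1{4T},\qquad C_t^2=C_*^2+(\kappa GN)^2\Big(1-\frac K2\Big)^t,\qquad C_*^2=\frac{64G^2\Lambda}{n_0}.
$$

For each $j$, return the output that is the center of the smallest ball containing more than half of the $r$ outputs. This is the usual median trick [18]. The proof of Theorem 4.1 applies, with the assignment treated as one more coin.

**One copy.** In this paragraph, $M$, $M_j$ and $\zeta$ refer to the clients of one copy. Note that $\zeta^2\ge1/N$. Add to $\mathcal G_t$ the requirement that $\|\nabla F^j(\theta_j^{s-1})\|\le C_s/2$ for all $1\le s\le t$.

On this event, a gradient from cluster $j$ is clipped in round $t$ only if it deviates from its mean by more than $C_*/2$. Pinelis' inequality [19] states that the average of $n_0$ independent centered vectors of norm at most $2G$ has norm at least $x$ with probability at most $2e^{-n_0x^2/8G^2}$. So clipping occurs with probability at most $2/N^2$, and $\chi\le2G/N^2\le C_*\zeta$.

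Also $v^2/n_0\le C_*^2$ and $\kappa\le T$. Theorem 4.7 and Lemma 4.6 then give

$$
\mathbb E[\epsilon_t\mathbf 1_{\mathcal G_t}]\lesssim T^2\zeta^2C_t^2/L^2 .
$$

For $s\le t$, we have $(1-K)^{t-s}C_s^2\le(1-K/2)^{t-s}C_t^2$. Moreover, $(1-K)^ta_0\le C_t^2/(LN)^2$, because $a_0\le G^2/\lambda^2$. Unrolling (9) gives

$$
a_t\lesssim\kappa T^2\zeta^2C_t^2/L^2\qquad(0\le t\le T).
$$

The probability that $\mathcal G_t$ holds but $\|\nabla F^j(\theta_j^t)\|>C_{t+1}/2$ is at most $4L^2a_t/C_{t+1}^2\lesssim\kappa T^2\zeta^2$. Summing over $t$ and adding (8) gives $\Pr(\mathcal G_T^c)\lesssim\kappa^4\Lambda^3\zeta^2$.

Finally, $(1-K/2)^T\le N^{-5}$ implies $C_T^2\le2C_*^2$. Hence $a_T\lesssim\kappa\Lambda^3G^2\zeta^2/(\lambda^2n)$.

**Combining the copies.** We return to the original meaning of $M$, $M_j$ and $\zeta$. The hypothesis gives $M_j\ge\Lambda^5/c_0$. For small $c_0$, a Chernoff bound shows that every copy receives at least $M_j/(2r)$ clients of $S_j$, except with probability $re^{-M_j/8r}\le N^{-2}$.

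Condition on such an assignment. The copies are independent, and each has its own value of $\zeta$ at most $2r\zeta$. By the preceding bounds and Markov's inequality, for small $c_0$ each output is within $\rho$ of $\theta_j^*$ with probability at least $7/8$, where

$$
\rho^2=O\big(\kappa\Lambda^5G^2\zeta^2/(\lambda^2n)\big).
$$

More than half of the outputs are then within $\rho$, except with probability $2^{-r/2}\le N^{-2}$. In that case, the selected ball has radius at most $2\rho$ and contains one of these outputs. Its center is thus within $3\rho$ of $\theta_j^*$.

The two failure events add at most $2G^2/(\lambda N)^2\le2G^2\zeta^2/(\lambda^2n)$ to the mean squared error. ∎

## C Lower Bounds

We prove Theorem 4.10. By rescaling, take $\lambda=1$ and $G=2$. Let $\Theta$ be the unit ball and $f(\theta;z)=\frac12\|\theta-z\|^2$, so that $\theta_j^*$ is the mean of $\mathcal D_j$.

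Samples have the form $z=(y/2,x)$, with $y\in\{\pm1\}$, $x\in\mathbb R^{d-1}$ and $\|x\|\le1/8$. With probability at least $1-\tau$, we will have $y=1$ under $\mathcal D_1$ and $y=-1$ under $\mathcal D_2$.

Take $\theta_1^0=(1/2,0)=-\theta_2^0$. Then $\Delta\ge3/4$ and $\|\theta_j^0-\theta_j^*\|\le\sqrt2/8<\Delta/4$. The IFCA rule reads off the sign of the average of $y$. It satisfies Assumption 4.4 below, because either $y$ is deterministic or blocks are single samples. Let $\mathbf e$ be a unit vector in $\mathbb R^{d-1}$.

We use Le Cam's two-point bound. If two data laws have total variation distance at most $t$ and their targets are $s$ apart, then under one of them any estimator errs by at least $s/2$ with probability at least $(1-t)/2$. By Pinsker's inequality, a KL divergence of at most $0.07$ gives $t<0.2$.

### C.1 Proof of Part (i)

Fix $S_1$ of size $m$. Let $y$ be deterministic in both clusters, and let $x=0$ in cluster 2.

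**Statistical term.** In cluster 1, let $x=\xi\mathbf e/8$, where $\xi\in\{\pm1\}$ has mean either $0$ or $s=1/(4\sqrt{nm})$. The KL divergence between the data laws is at most $nms^2=1/16$. The targets are $s/8$ apart, so $\mathcal R_n\gtrsim1/(nm)$.

**Privacy term.** We use the fingerprinting argument of [20]. Let $d'=d-1$, and draw $p$ uniformly from $[-1,1]^{d'}$. In cluster 1, let $x=\xi/(8\sqrt{d'})$, where $\xi\in\{\pm1\}^{d'}$ has independent coordinates and mean $p$.

Rescaling and projecting $\hat\theta_1$ gives an estimate $\hat p\in[-1,1]^{d'}$ with

$$
\omega^2:=\mathbb E\|\hat p-p\|^2\le64d'\,\mathbb E\|\hat\theta_1-\theta_1^*\|^2 .
$$

For $i\in S_1$, let $s_i$ be the sum of $\xi-p$ over the samples of client $i$. Fix a coordinate $c$ and put $\psi(p_c)=\mathbb E[\hat p_c\mid p_c]$. Differentiating the likelihood and integrating by parts gives

$$
\mathbb E\Big[(\hat p_c-p_c)\sum_is_{i,c}\Big]=\mathbb E[(1-p_c^2)\psi'(p_c)]=\mathbb E[2p_c\psi(p_c)]\ge\tfrac13-\mathbb E(\hat p_c-p_c)^2 .
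$$

Summing over $c$, we get

$$
\sum_{i\in S_1}\mathbb E\langle\hat p-p,s_i\rangle\ge d'/3-\omega^2 .
$$

Let $\hat p'$ be the estimate obtained after replacing the data of client $i$ by an independent copy. Given $p$, it is independent of $s_i$. So $\langle\hat p'-p,s_i\rangle$ has mean zero and second moment at most $n\omega^2$.

A replacement consists of two adjacency steps. Group privacy [16, Proposition 1.9] states that a $\sigma$-private mechanism is $(\sigma/2)$-private with respect to two such steps. Given all the data, the laws of $\hat p$ and $\hat p'$ therefore have $D_2\le4/\sigma^2$. Their chi-square divergence is at most $e^{4/\sigma^2}-1\le64/\sigma^2$, since $\sigma\ge1$.

By Cauchy–Schwarz, $\mathbb E\langle\hat p-p,s_i\rangle\le8\sqrt n\,\omega/\sigma$. Hence

$$
d'/3\le\omega^2+8m\sqrt n\,\omega/\sigma .
$$

This gives $\omega^2/d'\gtrsim\min\{1,\sigma^2d/(nm^2)\}$, as required. ∎

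### C.2 Proof of Part (ii)

Use the three points $(\frac12,0)$, $(-\frac12,\mathbf e/8)$ and $(-\frac12,-\mathbf e/8)$. For $0\le s\le\tau$, give them the probabilities

$$
\mathcal D_1^s=\Big(1-\tau,\ \frac{\tau+s}2,\ \frac{\tau-s}2\Big),\qquad\mathcal D_2=\Big(\tau,\ \frac{1-\tau}2,\ \frac{1-\tau}2\Big).
$$

Place each client in $S_1$ independently with probability $\pi=2m/M\le1/2$. The clients' datasets are then i.i.d. with law

$$
P_s=\pi(\mathcal D_1^s)^{\otimes3}+(1-\pi)\mathcal D_2^{\otimes3}.
$$

Define $\langle\nu,\nu'\rangle=\sum_z\nu(z)\nu'(z)/\mathcal D_2(z)$. Direct computation gives

$$
\langle\mathcal D_1^s,\mathcal D_1^0\rangle=\langle\mathcal D_1^0,\mathcal D_1^0\rangle=a:=\frac{(1-\tau)^2}\tau+\frac{\tau^2}{1-\tau},\qquad\langle\mathcal D_1^s,\mathcal D_1^s\rangle=a+\frac{s^2}{1-\tau}\le\frac1\tau .
$$

Since $P_0\ge\frac12\mathcal D_2^{\otimes3}$, the chi-square divergence of $P_s$ from $P_0$ is at most

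$$
2\pi^2\left[\Big(a+\frac{s^2}{1-\tau}\Big)^3-a^3\right]\le\frac{7\pi^2s^2}{\tau^2}.
$$

The KL divergence for all $M$ clients is thus at most $28m^2s^2/(M\tau^2)$. For $s=\tau\min\{1,\sqrt M/(20m)\}$, this is at most $0.07$.

The targets are $s/8$ apart. So under one hypothesis, the error is at least $s/16$ with probability at least $0.4$. A Chernoff bound gives $\Pr(M_1<m)\le e^{-m/4}\le e^{-2}$. Hence some fixed partition with $M_1\ge m$ has error at least $s/16$ with probability at least $1/4$. ∎

### C.3 Proof of Part (iii)

Let $x=0$. Let $y$ have mean $a_1$ in cluster 1 and mean $-a_2$ in cluster 2. Place each client in $S_1$ independently with probability $\pi=a_2/(a_1+a_2)$.

Two samples $y,y'$ from one client satisfy

$$
\mathbb Ey=\mathbb Ey'=0,\qquad\mathbb E[yy']=\pi a_1^2+(1-\pi)a_2^2=a_1a_2 .
$$

These moments determine the law of $(y,y')$. The choices $(a_1,a_2)=(1,1-2\tau)$ and $(a_1,a_2)=(1-2\tau,1)$ therefore produce identically distributed data, while their targets $\theta_1^*$ are $\tau$ apart. Under one of them, the error is at least $\tau/2$ with probability at least $1/2$.

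In both cases $\pi\ge3/7$, and $M\ge4m\ge32$. Hoeffding's inequality gives $\Pr(M_1<M/4)\le e^{-2}$. Hence some fixed partition with $M_1\ge m$ has error at least $\tau/2$ with probability at least $1/4$. ∎
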